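# STEERING THE CHIP METHOD FOR A CONVEX MULTIOBJECTIVE PROGRAM TO ANY NONDEGENERATE K-K-T POINT OF ODD SUPPORT

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 65H20, 90C29, 90C51.

Keywords and phrases: CHIP method, minimal efficient solution, redundant constraint, multiobjective program.

## Abstract

The CHIP method for minimal efficient solutions of a convex multiobjective program treats the weights as variables and approaches the K-K-T points of a nonconvex problem. We ask which of these points it can find. Assuming strict feasibility, and coercive objectives or a bounded feasible set, we answer this for nondegenerate points, allowing added constraints that are inactive at all weak efficient solutions. A point with an even number of positive weights is almost never reached. If the number is odd, one added convex constraint of degree at most four makes the method converge to that point from almost every start whose $x$-component and multipliers obey prescribed bounds. In general, the degree cannot be lowered and the bounds on the multipliers cannot be removed.

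## 1. Introduction

Let $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ have convex $C^3$ components. We study the multiobjective program

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1.1}$$

Its weak efficient solutions are the minimizers of the weighted sums $\lambda^Tf$. Lin, Zhu and Sheng [7] selected among them by minimizing over the weights as well.

**Definition 1.1.** A minimal weak efficient solution of (1.1) is the $x$-component of a solution of

$$\min_{x,\lambda}\ \lambda^Tf(x)\quad\text{s.t.}\quad g(x)\le0,\quad \sum_{i=1}^p\lambda_i=1,\quad\lambda\ge0. \tag{1.2}$$

In [7], a combined homotopy interior point (CHIP) method was applied to the Karush-Kuhn-Tucker (K-K-T) system of (1.2) on a bounded feasible set. Chang, Su and Wang [2] extended it to unbounded sets under a coercivity condition. Related homotopies cover more general programs; see [10] and the recent paper [8]. These convergence theorems say that the path approaches the K-K-T set. However, (1.2) may have $2^p-1$ K-K-T points, of which only $p$ are local minimizers (Example 2.1), and the theorems do not say which one is found.

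In this paper, we study that question for a nondegenerate K-K-T point with $k$ positive weights. We assume strict feasibility and, if the feasible set is unbounded, coercive objectives. If $k$ is even, no regular path reaches the point. If $k$ is odd, we construct one convex constraint of degree at most four that changes neither the weak efficient set nor the K-K-T set, but sends every regular path starting in the set (2.10) to the chosen point (Theorem 2.1). When the feasible set is bounded, the constraint can be taken redundant, and (2.10) can be taken to contain every interior initial point and weight vector with all initial multipliers equal to one. The chosen weights may even maximize the function $\lambda\mapsto\min_x\lambda^Tf(x)$ that the method is meant to minimize. Theorem 2.2 shows that degree four and a restriction on the multipliers are both needed in general. We do not treat degenerate points, and we do not decide which points with odd $k\ge3$ are reached without an added constraint.

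The even case uses the classical orientation argument for homotopy paths [1], the smooth counterpart of Shapley's index argument [9]. The contribution lies in the converse, which has two precedents. Deza, Nematollahi, Peyghami and Terlaky [5] used redundant constraints to bend the central path of a linear program, but there the limit remains optimal. Govindan, Laraki and Pahl [6] showed that a regular equilibrium of a game has index $+1$ exactly when it can be made unique by adding strategies that are inferior replies to it. That construction removes the competing solutions, whereas ours keeps all of them. Our result also contrasts with the experiments of Chen and Mehta [3], in which a related gradient homotopy preserved the Morse index despite turning points.

## 2. Main Results

Write $\Omega=\{x:g(x)\le0\}$ and $\Omega^0=\{x:g(x)<0\}$, where $m=0$ is allowed. Let $e$ be the vector of ones, $\Lambda^+=\{\lambda\in R^p_+:e^T\lambda=1\}$ and $\Lambda^{++}=\Lambda^+\cap R^p_{++}$. Put

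$$B(x)=\{j:g_j(x)=0\},\qquad I(x)=\{i:f_i(x)=\min_l f_l(x)\}.$$

Gradients are columns, and $\times$ is the componentwise product. For $w=(x,\lambda,y,z,\xi)\in\Omega\times\Lambda^+\times R\times R^{m+p}_+$, the homotopy of [2] is

$$H(w,w^{(0)},t)=\begin{pmatrix}(1-t)(\nabla f(x)\lambda+\nabla g(x)z)+t(x-x^{(0)})\\ (1-t)(f(x)-\xi)-ye+t(\lambda-\lambda^{(0)})\\ 1-e^T\lambda\\ z\times g(x)-tz^{(0)}\times g(x^{(0)})\\ \xi\times\lambda-t\xi^{(0)}\times\lambda^{(0)}\end{pmatrix}=0, \tag{2.1}$$

with *start* $w^{(0)}\in\Omega^0\times\Lambda^{++}\times\{0\}\times R^{m+p}_{++}$. A start is *regular* if $0$ is a regular value of $H(\cdot,w^{(0)},\cdot)$ for $t\in(0,1]$.

The zeros at $t=0$ are the *K-K-T points* of (1.2). At such a point, $x$ minimizes $\lambda^Tf$ over $\Omega$, and $\lambda$ is supported in $I(x)$. Conversely, under the assumptions below, every such pair $(x,\lambda)$ extends to a K-K-T point. A K-K-T point is *nondegenerate* if $H_w=\partial H/\partial w$ is nonsingular there.

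The following assumptions hold throughout.

(A₁) $\Omega^0\neq\emptyset$.

(A₂) All $f_i$ and $g_j$ are convex and $C^3$ on $R^n$.

(A₃) For each $i$, $f_i(x)\to+\infty$ as $\|x\|\to\infty$ in $\Omega$.

Assumption (A₃) is void for bounded $\Omega$, and for convex objectives it follows from the gradient condition of [2]. By (A₁) and (A₂), for $x\in\Omega$ and $\sigma\ge0$ supported in $B(x)$,

$$\nabla g(x)\sigma=0\quad\Longrightarrow\quad\sigma=0. \tag{2.2}$$

The first lemma is essentially the convergence theorem of [2, 7]. We prove it because we need uniform bounds and do not assume independent constraint gradients.

**Lemma 2.1.** *Almost every start is regular. For a regular start, the component $\Gamma$ of the zero set in $0<t\le1$ through $(w^{(0)},1)$ is a bounded half-open curve along which $t\to0$. Its limit points at $t=0$ are K-K-T points. The bounds on $x$ and $z$ are independent of $(\lambda^{(0)},\xi^{(0)})$, are locally uniform in $(x^{(0)},z^{(0)})$, and hold for all zeros.*

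**Proof.** At a zero with $t>0$, the derivative of $H$ with respect to $(\lambda,y,x^{(0)},\lambda^{(0)},z^{(0)},\xi^{(0)})$ is onto. The parametrized Sard theorem [4] gives the first assertion.

For $t<1$, multiply the first two blocks of (2.1) by $(x-x^{(0)})^T$ and $(\lambda-\lambda^{(0)})^T$, respectively. Convexity and the other blocks give

$$\begin{aligned}\lambda^T(f(x)-f(x^{(0)}))-z^Tg(x^{(0)})&\le -t\,z^{(0)T}g(x^{(0)}),\\ \xi^T\lambda^{(0)}&\le t\,\xi^{(0)T}\lambda^{(0)}+(\lambda^{(0)}-\lambda)^Tf(x).\end{aligned} \tag{2.3}$$

By (A₃), the first inequality bounds $x$, and then $z$, with the stated uniformity. The second bounds $\xi$, and (2.1) then bounds $y$.

At $t=1$ the only zero is $w^{(0)}$. There $H_w$ is block triangular, and

$$\det H_w=-p\prod_j g_j(x^{(0)})\prod_i\lambda_i^{(0)}\quad\text{has sign }(-1)^{m+1}. \tag{2.4}$$

All zeros with $t>0$ have $g(x)<0$ and $\lambda,z,\xi>0$. Hence $\Gamma$ is a connected one-dimensional manifold with exactly one boundary point, so it is half-open. Its part in $t\ge\tau$ is compact for each $\tau>0$. Therefore $t\to0$ along $\Gamma$. □

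Next, we describe nondegenerate points. For such a point $w^*$, let $S=\{i:\lambda_i^*>0\}$, $k=|S|$ and $B=B(x^*)$. We number the objectives so that $S=\{1,\dots,k\}$.

**Lemma 2.2.** *Let $w^*$ be a nondegenerate K-K-T point.*

(i) *We have $S=I(x^*)$ and $z_j^*>0$ for $j\in B$. The matrix $A$ with columns $\nabla f_i(x^*)-\nabla f_1(x^*)$, $2\le i\le k$, and $\nabla g_j(x^*)$, $j\in B$, has full column rank.*

(ii) *The sign of $\det H_w$ at $(w^*,0)$ is $(-1)^{m+k}$.*

(iii) *Some neighbourhood of $x^*$ contains the $x$-component of no K-K-T point other than $w^*$.*

**Proof.** A failure of strict complementarity would give a zero row of $H_w$. This proves the first sentence of (i).

Label the five row blocks of $H_w$ by $x,\lambda,y,z,\xi$, and expand the determinant. The rows $z_j$, $j\notin B$, and $\xi_i$, $i\in S$, have only diagonal entries and contribute the sign $(-1)^{m-|B|}$. For $i\notin S$, row $\xi_i$ has the single entry $\xi_i^*$ in column $\lambda_i$, and column $\xi_i$ has the single entry $-1$ in row $\lambda_i$. Deleting these two rows and columns contributes the factor $\xi_i^*>0$.

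Divide row $z_j$, $j\in B$, by $z_j^*$. Subtract row and column $\lambda_1$ from the rows and columns $\lambda_2,\dots,\lambda_k$. Row and column $y$ now have a single entry $-1$ each, and deleting the indices $y,\lambda_1$ contributes the factor $-1$. What remains is

$$\begin{pmatrix}Q&A\\A^T&0\end{pmatrix},\qquad Q=\sum_i\lambda_i^*\nabla^2f_i(x^*)+\sum_jz_j^*\nabla^2g_j(x^*)\succeq0 .$$

This matrix is nonsingular, so $A$ has full column rank. Replacing $Q$ by $Q+\varepsilon I$, with $\varepsilon>0$ small, and taking a Schur complement shows that its determinant has sign $(-1)^{k-1+|B|}$. This proves (i) and (ii).

Finally, take K-K-T points $w$ with $x\to x^*$. Eventually $\lambda$ is supported in $S$ and $z$ in $B$. On these supports, the linear system $\nabla f(x)\lambda+\nabla g(x)z=0$, $e^T\lambda=1$ has an injective matrix at $x^*$. Hence $(\lambda,z)\to(\lambda^*,z^*)$. Since $y=\min_if_i(x)$ and $\xi=f(x)-ye$, we get $w\to w^*$. By the inverse function theorem, eventually $w=w^*$. □

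If $k\ge2$, then $(x^*,\lambda^*)$ is not a local minimizer of (1.2). Otherwise the nearby pairs $(x^*,\lambda)$ with $\lambda$ supported in $S$, which have the same value, would also be local minimizers, contrary to (iii).

We now introduce the added constraints. By (A₃), each $\lambda^Tf$, $\lambda\in\Lambda^+$, attains its minimum on $\Omega$, and the set $W$ of weak efficient solutions is bounded.

**Definition 2.1.** An *idle constraint* is an inequality $h(x)\le0$, where $h$ is convex, $C^3$ and negative on $W$. Its multiplier is denoted by $\zeta$, with initial value $\zeta^{(0)}$.

The enlarged program satisfies (A₁)–(A₃), and each weighted sum keeps its minimizers. It therefore has the same K-K-T points, with $\zeta=0$. Nondegeneracy is preserved, since the new row of $H_w$ has only the diagonal entry $h(x^*)$. The symbols $\Omega$, $g$, $z$ and $B(x)$ will still refer to the original constraints.

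For a $C^1$ function $\psi$, let $C(\psi)$ be the set of $x\in\Omega$ such that

$$\theta\nabla\psi(x)+\nabla f(x)v+\nabla g(x)\sigma=0 \tag{2.5}$$

for some nonzero $(\theta,v,\sigma)\ge0$, with $v$ supported in $I(x)$ and $\sigma$ in $B(x)$. This is the Pareto critical set of the two functions $\psi$ and $\min_if_i$. It controls the path when $\zeta^{(0)}$ is large.

**Lemma 2.3.** *Let $h$ be idle, let $X\subset R^n$ be compact, and let $R,c>0$. There is $M>0$ such that the following statements hold for every start of the enlarged program with*

$$\|x^{(0)}\|\le R,\qquad h(x^{(0)})\le-c,\qquad \zeta^{(0)}\ge M\max_{i,j}\{1,z_j^{(0)},\xi_i^{(0)}\}.$$

(i) *If $X\cap C(h)=\emptyset$, no zero with $0<t\le1/2$ has $x\in X$.*

(ii) *If $X$ contains no minimizer of $h$ over $\Omega$, no zero with $t=1/2$ has $x\in X$.*

**Proof.** Take a sequence of such starts with $M\to\infty$, and corresponding zeros with $x\in X$ and $0<t\le1/2$. We have $\zeta=t\zeta^{(0)}h(x^{(0)})/h(x)\ge c't\zeta^{(0)}$ for a constant $c'>0$. Consequently $t$, $z_jg_j(x)$ and $\xi_i\lambda_i$ are all $O(\zeta/M)$.

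Put $\nu=1+\zeta+\sum_jz_j$. Along a subsequence, $x\to\bar x\in X\cap\Omega$ and $(\zeta,\lambda,z)/\nu\to(\theta,v,\sigma)\ne0$. Dividing the first block of the homotopy by $(1-t)\nu$ gives (2.5) at $\bar x$ with $\psi=h$. Also $\sigma_jg_j(\bar x)=0$.

If $v_i>0$, then $\zeta$ is bounded and $\lambda_i$ is bounded away from zero, so $t\to0$ and $\xi_i\to0$. The second block gives $f_i(x)-f_l(x)\le\xi_i+O(t)$ for every $l$, whence $i\in I(\bar x)$. Thus $\bar x\in C(h)$, which proves (i).

If $t=1/2$ throughout, then $\zeta\to\infty$ and $v=0$. By (2.2), $\theta>0$, so $\bar x$ minimizes $h$ over $\Omega$. This proves (ii). □

It is thus enough to enclose $x^*$ and the minimizer of $h$ in a small open set whose boundary misses $C(h)$. We do this first in a linear model.

For $\mu\in R^k_{++}$ with $e^T\mu=1$, let $E_\mu=\{u\in R^k:\mu^Tu=0\}$. For a $C^1$ function $\varphi$ on $E_\mu$, let $C_\mu(\varphi)$ be the set of $u\in E_\mu$ such that

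$$\theta\,d\varphi(u)=\sum_{i=1}^kv_i\,du_i\quad\text{as linear forms on }E_\mu \tag{2.6}$$

for some nonzero $(\theta,v)\ge0$, where $v_i=0$ unless $u_i=\max_lu_l$. If $\theta=0$, then $v$ is a positive multiple of $\mu$, and hence $u=0$.

**Lemma 2.4.** *Let $k$ be odd. For every $\mu$ there are a strongly convex polynomial $\varphi$ on $E_\mu$ of degree at most four and a bounded open set $V\subset E_\mu$, containing $0$ and the minimizer of $\varphi$, such that $\partial V\cap C_\mu(\varphi)=\emptyset$.*

**Proof.** For $k=1$, take $V=E_\mu=\{0\}$.

Let $k=3$, and number the coordinates so that $\mu_3$ is the largest weight. Put $a=u_1$ and $b=u_2$. Then $u_3=-\alpha a-\beta b$ with $0<\alpha,\beta\le1$, and (2.6) reads

$$\theta(\varphi_a,\varphi_b)=(v_1-\alpha v_3,\ v_2-\beta v_3).$$

Define the strongly convex polynomial

$$\varphi(a,b)=\tfrac12(a+4b)^2+\tfrac12b^2+a+14b+\tfrac1{108}(2a-b)^4. \tag{2.7}$$

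Its partial derivatives are

$$\varphi_a=a+4b+1+\tfrac2{27}(2a-b)^3,\qquad \varphi_b=4a+17b+14-\tfrac1{27}(2a-b)^3,$$

so its minimizer is $(1,-1)$. For $\rho\ge0$ we have $\varphi_a(\rho,\rho)>0$. The function $\varphi_b(\rho,\rho)=14+21\rho-\rho^3/27$ has one positive root $\rho_1>1$, where it changes from positive to negative. Moreover, $\varphi_b(a,-a)=14-13a-a^3\le0$ for $a\ge1$.

Let $b(a)$ be the unique zero of $\varphi_b(a,\cdot)$. It is continuous in $a$. For $a\ge1$ we have $b(a)\ge-a$, and $b(a)-a$ has the sign of $a-\rho_1$. Also $\varphi_a(a,b(a))$ has the sign of $a-1$, because it is the derivative of the strongly convex function $\min_b\varphi(a,b)$. Set

$$K=\{(a,b(a)):1\le a\le\rho_1\}\cup\{(\rho,\rho):0\le\rho\le\rho_1\}.$$

We show that each $P\in K$ has a neighbourhood in which every $u\in C_\mu(\varphi)$ belongs to $K$. We may assume $u\ne0$, so that $\theta>0$.

If $P=0$, both partial derivatives are positive nearby. Hence $v_1,v_2>0$, so $a=b\ge u_3$ and $u\in K$.

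If $P\ne0$, then $a>0$ and $-a\le b\le a$ at $P$, so $u_3\le(\beta-\alpha)a<a$ there. Near $P$ we therefore have $a>0$ and $v_3=0$. There are three cases.

- If $b<a$, then $\varphi_b=0$ and $\varphi_a\ge0$. Thus $b=b(a)$ and $1\le a<\rho_1$.
- If $b=a$, then $\varphi_b\ge0$. Thus $a\le\rho_1$.
- If $b>a$, then $\varphi_a=0$. This case arises only when $P$ is on the diagonal, and then $\varphi_a>0$ near $P$, a contradiction.

Since $K$ is compact, a sufficiently small open neighbourhood of $K$ serves as $V$.

For $k\ge5$ we use induction, merging three coordinates into one. Put

$$\bar\mu=\mu_1+\mu_2+\mu_3,\qquad\mu'=(\mu_1,\mu_2,\mu_3)/\bar\mu,\qquad\mu''=(\bar\mu,\mu_4,\dots,\mu_k).$$

For $u\in E_\mu$, let $\tau=\sum_{i\le3}\mu_i'u_i$, $u'=(u_i-\tau)_{i\le3}$ and $u''=(\tau,u_4,\dots,u_k)$. The map $u\mapsto(u',u'')$ identifies $E_\mu$ with $E_{\mu'}\times E_{\mu''}$. Take pairs $(\varphi_1,V_1)$ and $(\varphi_2,V_2)$ as in the lemma for $\mu'$ and $\mu''$, and set

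$$\varphi(u)=\varphi_1(u'/\varepsilon)+\varphi_2(u''),\qquad V=\varepsilon V_1\times V_2 .$$

Only the boundary condition needs proof. Suppose that it fails for a sequence $\varepsilon\downarrow0$, at points $u$ with multipliers normalized by $\theta+e^Tv=1$. Since $u\neq0$, we have $\theta>0$. Equation (2.6) splits into

$$\frac\theta\varepsilon\, d\varphi_1(u'/\varepsilon)=\sum_{i\le3}v_i\,du_i',\qquad \theta\,d\varphi_2(u'')=(v_1+v_2+v_3)\,d\tau+\sum_{i>3}v_i\,du_i .$$

The first equation gives $u'/\varepsilon\in C_{\mu'}(\varphi_1)$. Thus $u'/\varepsilon\notin\partial V_1$, and so $u''\in\partial V_2$. Pass to a subsequence on which $(u,\theta,v)$ converges. In the limit $u_1=u_2=u_3=\tau$, and $v_i>0$ still implies that $u_i$ is maximal. The second equation then gives a point of $\partial V_2\cap C_{\mu''}(\varphi_2)$, a contradiction. □

The next lemma carries the construction over to (1.1).

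**Lemma 2.5.** *Let $w^*$ be a nondegenerate K-K-T point with $k$ odd, and let $N$ be a neighbourhood of $x^*$. There are a strongly convex polynomial $\psi$ of degree at most four and a bounded open set $U$ with $\overline U\subset N$, such that $U$ contains the minimizer of $\psi$ over $\Omega$ and $\partial U\cap C(\psi)=\emptyset$.*

**Proof.** Let $\mu=(\lambda_1^*,\dots,\lambda_k^*)$. For $s\in R^n$ define

$$u_i=(\nabla f(x^*)\lambda^*-\nabla f_i(x^*))^Ts\quad(i\in S),\qquad \gamma_j=\nabla g_j(x^*)^Ts\quad(j\in B).$$

By Lemma 2.2(i), $s\mapsto(u,\gamma)$ maps $R^n$ onto $E_\mu\times R^{|B|}$. Complete it to a linear isomorphism $s\mapsto(u,\gamma,\omega)$. The K-K-T equations give

$$\nabla f_i(x^*)^Ts=-u_i-\sum_{j\in B}z_j^*\gamma_j\qquad(i\in S).$$

With $\varphi$ and $V$ from Lemma 2.4, put

$$\Psi(s)=\varphi(u)+\|\gamma\|^2+\|\omega\|^2,\qquad O=\{s:u\in V,\ \|\gamma\|<1,\ \|\omega\|<1\}.$$

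We show that $\psi_\delta(x)=\Psi((x-x^*)/\delta)$ and $U_\delta=x^*+\delta O$ have the required properties for small $\delta>0$.

Consider a sequence $\delta\downarrow0$ and points $x_\delta=x^*+\delta s_\delta\in C(\psi_\delta)$ with $s_\delta\to s$. After rescaling the multipliers, (2.5) becomes

$$\theta_\delta\nabla\Psi(s_\delta)+\nabla f(x_\delta)v_\delta+\nabla g(x_\delta)\sigma_\delta=0, \tag{2.8}$$

where the entries of $(\theta_\delta,v_\delta,\sigma_\delta)$ sum to one. Eventually $v_\delta$ is supported in $S$ and $\sigma_\delta$ in $B$. We may assume that the multipliers converge to $(\theta,v,\sigma)$. First-order expansion of $g$ and $f$ shows that the coordinates of $s$ satisfy $\gamma\le0$ and $\sigma_j\gamma_j=0$, and that $v_i=0$ unless $u_i$ is maximal. The limit of (2.8) is

$$\theta\,d\varphi(u)=\sum_{i\in S}v_i\,du_i,\qquad 2\theta\gamma_j+\sigma_j=(e^Tv)z_j^*\quad(j\in B),\qquad\theta\omega=0. \tag{2.9}$$

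If $\theta>0$, then $\omega=0$ and $u\in C_\mu(\varphi)$. Also $\gamma=0$, since $\gamma_j<0$ would make the left side of the middle equation negative. Hence $s\notin\partial O$.

If $\theta=0$, then $v\ne0$ by (2.9). So $v$ is a positive multiple of $\mu$ and $u=0$. Further, $\sigma_j>0$ for $j\in B$, so $\gamma=0$. Suppose that $s\in\partial O$. Then $\|\omega\|=1$, and for small $\delta$ we have $\Psi(s_\delta)>\Psi(0)$ and $I(x_\delta)=S$. Since $x_\delta\ne x^*$ and $v_\delta\neq0$, Lemma 2.2(iii) forces $\theta_\delta>0$. For $i\in S$,

$$f_i(x_\delta)=\lambda^{*T}f(x_\delta)\ge\lambda^{*T}f(x^*)=f_i(x^*).$$

Convexity now gives

$$s_\delta^T\nabla\Psi(s_\delta)>0,\qquad s_\delta^T\nabla f_i(x_\delta)\ge0\quad(i\in S),\qquad s_\delta^T\nabla g_j(x_\delta)\ge0\quad(j\in B(x_\delta)),$$

which contradicts (2.8). Thus $s\notin\partial O$ in both cases. Since $\partial O$ is compact, $\partial U_\delta\cap C(\psi_\delta)=\emptyset$ for small $\delta$.

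Finally, let $x_\delta$ minimize $\psi_\delta$ over $\Omega$. Then $\Psi(s_\delta)\le\Psi(0)$, so $s_\delta$ is bounded, and (2.8) holds with $v_\delta=0$. For any limit point $s$, (2.9) gives $\theta>0$, $d\varphi(u)=0$, $\gamma=0$ and $\omega=0$. Hence $s\in O$, and $x_\delta\in U_\delta$ for small $\delta$. □

We can now prove the main theorem.

**Theorem 2.1.** *Let* (A₁)–(A₃) *hold, and let $w^*$ be a nondegenerate K-K-T point of* (1.2) *with $k$ positive weights.*

(i) *If $k$ is even, then $w^*$ is not a limit point of $\Gamma$ for any regular start, whether or not idle constraints are added.*

(ii) *If $k$ is odd, then for every $R>0$ there is an idle polynomial $h$ of degree at most four, negative on the ball $\|x\|\le R$, such that $\Gamma$ converges to $w^*$ for every regular start of the enlarged program with*

$$\|x^{(0)}\|\le R,\qquad \max_{i,j}\{1,z_j^{(0)},\xi_i^{(0)}\}\le R\,\zeta^{(0)}. \tag{2.10}$$

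*If $\Omega$ lies in this ball, the feasible set is unchanged.*

**Proof.** (i) An enlarged program satisfies the same hypotheses, so it suffices to treat (1.1). Parametrize $\Gamma$ by arc length. The determinant

$$\Delta=\det\begin{pmatrix}H_w&H_t\\ \dot w^T&\dot t\end{pmatrix}$$

never vanishes, and Cramer's rule gives $\det H_w=\dot t\,\Delta$. At the start, $\dot t<0$.

Suppose that $(w^*,0)$ is a limit point. By the implicit function theorem, the zero set near it is a graph over $t$. The part of this graph with $t>0$ meets $\Gamma$, and the last two blocks of (2.1) prevent $g_j,z_j,\lambda_i,\xi_i$ from changing sign on it. It is therefore a final segment of $\Gamma$, on which $\dot t<0$. Hence $\det H_w$ has the same sign at both ends. By (2.4) and Lemma 2.2(ii), $(-1)^{m+1}=(-1)^{m+k}$, so $k$ is odd.

(ii) Take $N$ from Lemma 2.2(iii), and $\psi,U$ from Lemma 2.5. Subtract a constant from $\psi$ to obtain $h_1$ with $h_1\le-1$ on $W$ and on the ball $\|x\|\le R$. Apply Lemma 2.3 to $h_1$ with $c=1$, using $X=\partial U$ in part (i) and the compact set $X=\{h_1\le0\}\setminus U$ in part (ii). Let $M$ be the larger of the two constants, and put $h=MRh_1$.

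The homotopy for $h$ becomes that for $h_1$ when $\zeta$ and $\zeta^{(0)}$ are multiplied by $MR$. So both conclusions of Lemma 2.3 hold under (2.10). By Lemma 2.1, $\Gamma$ has a last point with $t=1/2$. At that point $x\in U$, and afterwards $x$ never meets $\partial U$. Every limit point at $t=0$ is thus a K-K-T point with $x\in\overline U\subset N$, and so equals $w^*$. As $\Gamma$ is bounded, it converges to $w^*$. □

**Example 2.1.** Identify $R^{p-1}$ isometrically with $E=\{x\in R^p:e^Tx=0\}$. Let $m=0$ and

$$f_i(x)=\tfrac12\|x-q_i\|^2,\qquad q_i=e_i-e/p,$$

where the $e_i$ are the unit vectors. The K-K-T conditions say that $x=\lambda-e/p$ and that $\lambda$ is uniform on a nonempty set $S$. There are thus $2^p-1$ K-K-T points, with values $\frac12(1-1/|S|)$. They satisfy strict complementarity, $Q=I$, and $A$ has full column rank. By the reduction in Lemma 2.2, all are nondegenerate.

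By Theorem 2.1, exactly $2^{p-1}$ of them can be made the limit of the method by an idle constraint. For odd $p\geq3$, these include the centre $(x,\lambda)=(0,e/p)$. Its weight vector is the global maximizer of $\min_x\lambda^Tf(x)=\frac12(1-\|\lambda\|^2)$.

Finally, we examine the restrictions in Theorem 2.1(ii). Part (i) below also applies to enlarged programs. It shows that the restriction on the multipliers cannot be dropped if there is a nondegenerate minimal solution other than the target. Part (ii) shows that degree four is optimal.

**Theorem 2.2.** (i) *Let* (A₁)–(A₃) *hold, and let $w^*$ be a nondegenerate K-K-T point with $\lambda^*=e_1$. Let the components of the start other than $\xi_1^{(0)}$ range over a compact subset of their domain. If $\xi_1^{(0)}$ is sufficiently large and the start is regular, then $\Gamma$ converges to $w^*$.*

(ii) *In Example* 2.1 *with $p=3$, let $h$ be any idle polynomial of degree at most three, and let $R\ge1$. There is a nonempty open set of starts satisfying* (2.10) *in which no regular start gives a path converging to the centre.*

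**Proof.** (i) Choose an open neighbourhood $N$ as in Lemma 2.2(iii) on which $I(x)=\{1\}$. The minimizers of $f_1$ over $\Omega$ form a convex set, and those in $N$ give K-K-T points. Hence $x^*$ is the only minimizer. Since $W$ is bounded, there is $\eta\in(0,1)$ such that all minimizers of $\lambda^Tf$ lie in $N$ whenever $\lambda_1\ge1-\eta$.

Take a sequence of zeros with $0<t\le1/2$ and $\xi_1^{(0)}\to\infty$. By Lemma 2.1, we may assume that $(x,\lambda,z,t)$ converges. For $l\ne1$,

$$\xi_l=\xi_1+f_l(x)-f_1(x)+O(t),\qquad\lambda_l=O(t/\xi_l).$$

If $\lim t>0$, then $\xi_1\ge t\xi_1^{(0)}\lambda_1^{(0)}\to\infty$, so $\lambda\to e_1$. If $t\to0$ and $\lim\lambda_1\ge1-\eta$, then the limit of $x$ minimizes the limiting weighted sum and lies in $N$. Then each $\xi_l$, $l\neq1$, is bounded away from zero, and again $\lambda\to e_1$.

So, for large $\xi_1^{(0)}$, every zero with $t=1/2$ has $\lambda_1>1-\eta$, and no zero with $0<t\le1/2$ has $\lambda_1=1-\eta$. The limit points of $\Gamma$ at $t=0$ therefore have $\lambda_1\ge1-\eta$ and $x\in N$, and they equal $w^*$.

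(ii) A convex polynomial of degree at most three has degree at most two. On $E$ we can write

$$h(x)=\sum_{i=1}^3\left(\tfrac12a_ix_i^2+c_ix_i\right)+\text{const},$$

and convexity gives $a_i+a_l\ge0$ for $i\ne l$. Put $L_i(\rho)=a_i\rho+c_i$. By symmetry, assume that $c_3\le c_2\le c_1$, and that $a_3\le a_2$ if $c_3=c_2$.

*Case 1: $a_3>a_2$.* Then $a_3>0$ and $c_3<c_2$. With $r=e^Tv$, equation (2.5) for $\psi=h$ becomes

$$v_i-v_3=\theta\,(L_i(x_i)-L_3(x_3))+r(x_i-x_3),\qquad i=1,2. \tag{2.11}$$

At $x=(\rho,\rho,-2\rho)$ with $\rho\ge0$, the right side is

$$\theta\,(c_i-c_3+(a_i+2a_3)\rho)+3r\rho,$$

and the coefficient of $\theta$ is positive. So every nonzero solution $(\theta,v)\ge0$ has $v_1,v_2>0$. This includes the case $\theta=\rho=0$, where $v_1=v_2=v_3$.

By compactness, the same holds near the segment $K=\{(\rho,\rho,-2\rho):0\le\rho\le1/6\}$. A point of $C(h)$ near $K$ thus has $x_1=x_2\ge x_3$, that is, $x=(\rho,\rho,-2\rho)$ with $\rho\ge0$. If $\rho>0$, then $v_3=0$, and adding the equations (2.11) gives $r\ge6r\rho$. Hence the point lies in $K$.

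Also $\nabla h\ne0$ on $K$. So $K$ has a bounded open neighbourhood $U$ such that $\partial U\cap C(h)=\emptyset$ and $\overline U$ contains no minimizer of $h$. Take $x^{(0)}$ near $0$ and $\zeta^{(0)}/\max_i\{1,\xi_i^{(0)}\}$ large. By Lemma 2.3, the path stays outside $U$ after its last point with $t=1/2$. It cannot converge to the centre, since $0\in U$.

*Case 2: $a_3\le a_2$.* Then $a_2\ge0$. Let $D=\{x\in E:x_3>\max(x_1,x_2)\}$. No $x\in\partial D$ satisfies

$$x-q_3+\kappa\nabla h(x)=0\quad\text{with }\kappa\ge0. \tag{2.12}$$

Indeed, if $x_3=x_2=\rho\ge0$, then (2.12) gives $\kappa(L_3(\rho)-L_2(\rho))=1$, although $L_3(\rho)\le L_2(\rho)$. If $x_3=x_1=\rho>0$, it gives $3\rho+\kappa(c_1-c_2+(a_1+2a_2)\rho)=0$, although the left side is positive.

All starts with $(x^{(0)},\lambda^{(0)},\zeta^{(0)},\xi^{(0)})$ close to $(q_3,e_3,2,0)$ satisfy (2.10). Suppose that a sequence of regular starts tends to this point and that all their paths converge to the centre. The closures of the $(x,\lambda)$-projections of these paths are connected, and they are uniformly bounded by Lemma 2.1. A subsequence converges in the Hausdorff metric to a compact connected set $Z$ containing $(q_3,e_3)$ and $(0,e/3)$. Each point of $Z$ is a limit of path points, along which we may assume that $t$ and $\zeta$ converge.

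Let $(x,\lambda)\in Z$ with $x\in D$. If $\lambda_l>0$ for some $l\ne3$, then $\xi_l\to0$ along the approximating points. Subtracting rows $l$ and $3$ of the second block of (2.1) gives, in the limit,

$$(1-t)(x_3-x_l)+t(\lambda_l+1-\lambda_3)\le0,$$

which is impossible. Thus $\lambda=e_3$ on $Z_D=\{(x,\lambda)\in Z:x\in D\}$, and hence on its closure.

On that closure, the first block of the homotopy reduces to (2.12) with $\kappa=(1-t)\zeta$, so $x\notin\partial D$. Therefore $Z_D$ is both open and closed in $Z$. It contains $(q_3,e_3)$ but not $(0,e/3)$, contradicting connectedness. So no regular start sufficiently close to $(q_3,e_3,2,0)$ leads to the centre. □
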